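# LINEARLY CONSTRAINED BILEVEL OPTIMIZATION WITH (WEAKLY) CONVEX IMPLICIT OBJECTIVES: AN OPTIMAL ACCELERATED APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study bilevel problems whose lower level (LL) is a strongly convex program over a polytope, so that the implicit objective is nonsmooth. Khanduri et al. (2023) add a random linear term to the LL objective and assume that the resulting implicit objective is weakly convex, convex or strongly convex. Their bounds are $O(\epsilon^{-4})$, $O(\epsilon^{-2})$ and $\widetilde O(\epsilon^{-1})$ LL solves, even without noise. We reduce these to $O(\epsilon^{-3})$, $O(\epsilon^{-1})$ and $O(\epsilon^{-1/2})$ whenever their hypothesis holds almost surely and the support of the perturbation contains a ball around the origin. The gain comes from averaging the perturbation along the gradient of the upper-level objective. This average preserves convexity and supplies smoothness at no cost in dimension. Our method is first-order, solves the unperturbed problem, and needs neither a constraint qualification nor active-set identification. With noisy upper-level gradients, it keeps the same number of LL solves and attains the single-level sample complexities. We also prove that no randomized first-order algorithm improves any of the three exponents, even when the LL problem is a quadratic over a known box.

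## 1 INTRODUCTION

A bilevel problem consists of an *upper-level (UL)* objective evaluated at the solution of a parametrized *lower-level (LL)* problem. We consider

$$\min_{x\in\mathcal X}\ \big\{G(x):=f(x,y^*(x))=\mathbb E_\xi[\widetilde f(x,y^*(x);\xi)]\big\},\tag{1a}$$

$$\text{s.t. }\ y^*(x)=\arg\min_{y\in\mathcal Y}h(x,y),\qquad \mathcal Y:=\{y\in\mathbb R^{d_\ell}: Ay\le b\}.\tag{1b}$$

Here $\mathcal X\subseteq\mathbb R^{d_u}$ is closed and convex, $f$ and $h$ are smooth, and $h(x,\cdot)$ is strongly convex. Every evaluation of the implicit objective $G$ requires solving (1b), so we measure cost in LL solves and UL samples.

The function $G$ can have kinks where the active set changes. Khanduri et al. (2023) handle them by adding a random term $q^Ty$ to $h$. They then run a stochastic implicit gradient method, [S]SIGD, on the perturbed objective $F_q$. Their main finite-time result (Theorem 2) assumes that $F_q$ is weakly convex. It makes the gradient of the Moreau envelope at most $\epsilon$ in $O(\epsilon^{-4})$ iterations. Their Theorems 3 and 4 cover the strongly convex and convex cases.

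These are the rates of the subgradient method. For black-box Lipschitz functions, their exponents are optimal even without noise (Nemirovski & Yudin, 1983; Li & Pan, 2026). Later work on (1) has mostly dropped convexity and targeted Goldstein stationarity. Those guarantees translate into $\epsilon^{-5}$ or worse for the Moreau criterion (Appendix A). We know of no dimension-free improvement of the three exponents.

**Contributions.** We show that the bilevel structure permits rates beyond the black-box limits, and we determine these rates.

– We average $F_q$ over a short segment of perturbations parallel to $\nabla_y f$. The average inherits convexity from $F_q$. Up to a controlled error, it also satisfies a quadratic upper bound whose constant is independent of the dimensions (Lemma 3).

– We give an accelerated method for this average, whose direction is noisy and changes during the run. Theorems 1–3 give the bounds in Table 1.

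– We prove matching lower bounds for all randomized first-order algorithms, including those that solve the LL problem exactly at unit cost (Theorem 4).

Table 1: Dependence on the accuracy $\epsilon$ and the UL noise level $\sigma_f$.

| Implicit objective | [S]SIGD: LL solves and samples | Here: LL solves | Here: samples | Noiseless lower bound |
|---|---|---|---|---|
| weakly convex | $(1+\sigma_f^2)\epsilon^{-4}$ | $\epsilon^{-3}$ | $\epsilon^{-3}+\sigma_f^2\epsilon^{-4}$ | $\epsilon^{-3}$ |
| strongly convex | $(1+\sigma_f^2)\epsilon^{-1}\log\frac1\epsilon$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}+\sigma_f^2\epsilon^{-1}$ | $\epsilon^{-1/2}$ |
| convex | $(1+\sigma_f^2)\epsilon^{-2}$ | $\epsilon^{-1}$ | $\epsilon^{-1}+\sigma_f^2\epsilon^{-2}$ | $\epsilon^{-1}$ |

We use the convexity hypothesis for all $q$ in a ball. Proposition 1 relates this to the hypothesis of Khanduri et al. In the following application it can be checked directly.

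**Control of Obstacle Problems.** Let $h(x,y)=\frac12y^TKy-y^TMx$, where $K$ is positive definite with nonpositive off-diagonal entries, and impose $y\ge0$. The perturbed LL solution is the least element of $\{y\ge0:Ky\ge Mx-q\}$ (Cottle & Veinott, 1972). Each of its coordinates is therefore convex in $x$. Hence every $F_q$ is convex if $f$ is convex and nondecreasing in $y$. For bounded $x$ and $q$, inactive upper bounds make $\mathcal Y$ compact.

## 2 PROPERTIES AND SMOOTHED GRADIENT OF PROBLEM (1)

### 2.1 PRELIMINARIES

**Assumption 1.** *The polytope $\mathcal Y$ is nonempty and bounded, and the following hold on $\mathcal X\times\mathcal Y$:*

*(a) $\|\nabla f\|\le\overline L_f$, and $\nabla f$ is $L_f$-Lipschitz.*

*(b) $h(x,\cdot)$ is $\mu_h$-strongly convex, and $\nabla h$ is $L_h$-Lipschitz, where $L_h\ge\mu_h$.*

**Assumption 2.** *The sample gradient $\nabla\widetilde f(x,y;\xi)$ has mean $\nabla f(x,y)$ and variance at most $\sigma_f^2$.*

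Both follow from the hypotheses of the rate theorems of Khanduri et al., in which $\mathcal X$ is compact and $h$ is $C^2$. For $q\in\mathbb R^{d_\ell}$, let

$$V(x,q):=\min_{y\in\mathcal Y}\{h(x,y)+q^Ty\},$$

and let $y(x,q)$ be the minimizer. Define

$$F_q(x):=f(x,y(x,q)),\qquad P(x,q):=\nabla_xh(x,y(x,q)).$$

Thus $G=F_0$.

**Assumption 3.** *There are $\rho\in\mathbb R$ and $r>0$ such that $F_q+\frac\rho2\|\cdot\|^2$ is convex on $\mathcal X$ whenever $\|q\|\le r$.*

The weakly convex, convex and strongly convex cases are $\rho>0$, $\rho=0$ and $\rho=-\mu_F<0$. Khanduri et al. impose this convexity on $F_q$ with $q\sim\mathcal Q$, and state their conclusions with probability one (w.p. 1).

**Proposition 1** (Appendix C.1.1). *Under Assumption 1, let $\mathcal G$ be the set of $q$ for which $F_q+\frac\rho2\|\cdot\|^2$ is convex on $\mathcal X$.*

*(a) If $q\in\mathcal G$ w.p. 1 and the support of $\mathcal Q$ contains $\{\|q\|\le r\}$, then Assumption 3 holds.*

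*(b) Suppose that $f,h,\mathcal X$ are semialgebraic and $\mathcal Q$ has a density. Then w.p. 1, either $q\notin\mathcal G$, or Assumption 3 holds with some $r>0$ for the problem whose LL objective is $h+q^Ty$.*

Part (a) covers the Gaussian perturbations used by Khanduri et al. Part (b) shows that, for semialgebraic data, their hypothesis at the single drawn $q$ already gives our rates for their perturbed problem. We claim no speedup when convexity holds only at an isolated $q$.

Throughout, we write

$$\kappa=L_h/\mu_h,\qquad L_0=\kappa\overline L_f,\qquad L_1=\kappa^2L_f,\qquad L_r=L_0L_h/r,\qquad \sigma=\kappa\sigma_f .$$

**Lemma 1** (Appendix C.1.1). *Under Assumption 1, $\nabla_qV(x,q)=y(x,q)$, and:*

*(a) $\|y(x,q)-y(x',q')\|\le\kappa\|x-x'\|+\|q-q'\|/\mu_h$. In particular, $G$ is $2L_0$-Lipschitz.*

*(b) $\|P(x,q)-P(x',q')\|\le2\kappa L_h\|x-x'\|+\kappa\|q-q'\|$.*

*(c) $|V(x',q)-V(x,q)-\langle P(x,q),x'-x\rangle|\le\kappa L_h\|x'-x\|^2$.*

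**Example.** Take $f=y$, $h=\frac12(y-x)^2$, $\mathcal X=[-1,1]$ and $\mathcal Y=[0,2]$. For $|q|\le1$ we have $F_q(x)=(x-q)_+$. A single perturbation only moves the kink. The average over $q\in[0,\tau]$ is a convex function with a $1/\tau$-Lipschitz derivative. ☐

The same effect occurs in every dimension, because

$$\int_0^1\langle c,y(x,s\tau c)\rangle\,ds=\frac{V(x,\tau c)-V(x,0)}{\tau}.\tag{2}$$

When $f=\langle c,y\rangle$ and $\rho=0$, the left side is convex for $\tau\|c\|\le r$. The right side is smooth by Lemma 1. We now extend this observation to nonlinear and noisy $f$.

### 2.2 SMOOTHED IMPLICIT GRADIENT

Fix a distance $D>0$, an iteration count $T\ge1$ and a batch size $B\ge1$. Set

$$r_0=\min\Big\{\frac r2,\frac{L_hD}T\Big\},\quad \tau=\frac{r_0}{\overline L_f},\quad \nu=\frac{r_0}T,\quad \eta=\frac{\nu}{d_\ell T},\quad \delta=\frac{\eta}{2\mu_hT},\tag{3}$$

$$\beta=\frac{L_0+L_1D}{T},\qquad \sigma_B=\frac\sigma{\sqrt B},\qquad \omega=\beta+\frac{\sigma_B}{\sqrt T}.$$

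Let $s$ be uniform on $[0,1]$. Independently, let $u$ be uniform on the ball of radius $\nu$ in $\mathbb R^{d_\ell}$. For a *direction* $c$ with $\|c\|\le\overline L_f$, define

$$Q_c=s\tau c+u,\qquad \overline F_c(x)=\mathbb E\,F_{Q_c}(x).$$

We have $\|Q_c\|\le2r_0\le r$ and $r_0/\mu_h\le\kappa D/T$. Lemma 1(a) therefore gives

$$|\overline F_c-G|\le\frac{2L_0D}T,\qquad |\overline F_c-\overline F_{c'}|\le\frac{\kappa D}T\|c-c'\|.\tag{4}$$

The small term $u$ provides a Jacobian that finite differences can estimate. Write $\overline y(x,q)=\mathbb E\,y(x,q+u)$ and $\overline P(x,q)=\mathbb E\,P(x,q+u)$.

**Lemma 2** (Appendix C.1.2). *Under Assumption 1, there are matrices $J(x,q)\in\mathbb R^{d_\ell\times d_u}$ such that:*

*(a) $\overline y(x',q)-\overline y(x,q)=J(x,q)(x'-x)+O(\|x'-x\|^2)$, uniformly in $q$.*

*(b) $\overline P(x,q+p)-\overline P(x,q)=\int_0^1J(x,q+sp)^Tp\,ds$.*

*(c) $\|J(x,q)\|\le\kappa$ and $\|J(x,q)-J(x,q')\|\le\kappa d_\ell\|q-q'\|/\nu$.*

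#### 2.2.1 APPROXIMATE SMOOTHED GRADIENT

An *LL solve* at $(x,q)$ returns a point $\widehat y(x,q)\in\mathcal Y$ within distance $\delta$ of $y(x,q)$, together with $\widehat P(x,q)=\nabla_xh(x,\widehat y(x,q))$. It takes logarithmically many projected gradient steps (Appendix B).

Fix $w\in\mathcal X$ and a direction $c$, and put

$$a=(a_x,a_y)=\nabla f(w,\widehat y(w,0)),\qquad \overline J=\mathbb E_sJ(w,s\tau c),$$

$$\gamma=a_x+\overline J^Ta_y,\qquad m=\kappa\|a_y-c\|.$$

The number $m$ measures how far the direction is from the UL gradient.

**Lemma 3** (Appendix C.1.3). *Let Assumptions 1 and 3 hold. Let $\lambda\ge\max\{\rho,0\}$ and $L=8L_r+4T^2\beta/D$. For $x\in\mathcal X$ and $v=x-w$,*

$$-6\beta\|v\|-\frac\lambda2\|v\|^2\ \le\ \overline F_c(x)-\overline F_c(w)-\langle\gamma,v\rangle\ \le\ (6\beta+2m)\|v\|+\frac L2\|v\|^2 .$$

The mismatch $m$ appears only in the upper bound. In the analysis it will therefore behave like variance and create no bias.

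#### 2.2.2 STOCHASTIC SMOOTHED GRADIENT

Let $\widehat a$ be the average of $B$ fresh sample gradients at $(w,\widehat y(w,0))$, and let $e=\widehat a_y-c$. Draw $Q_c$ independently and set

$$\widehat g(w,c)=\widehat a_x+\frac{\widehat P(w,\tau c)-\widehat P(w,0)}\tau+\frac{\|e\|}\eta\Big[\widehat P\Big(w,Q_c+\frac{\eta e}{\|e\|}\Big)-\widehat P(w,Q_c)\Big].\tag{5}$$

The last term is zero if $e=0$. The estimator uses four LL solves. Its middle term approximates the gradient of (2) without sampling $s$, and its last term corrects for the mismatch.

**Lemma 4** (Appendix C.1.4). *Under Assumptions 1 and 2, conditionally on $w$, $\widehat y(w,0)$ and $c$,*

$$\|\mathbb E\,\widehat g-\gamma\|\le7\omega,\qquad \big(\mathbb E\|\widehat g-\gamma\|^2\big)^{1/2}\le3(\beta+m+\sigma_B).$$

## 3 THE ACCELERATED ALGORITHMS AND CONVERGENCE ANALYSIS

### 3.1 THE PROPOSED ALGORITHMS

All three cases reduce to the convex problem

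$$\min_{x\in\mathcal X}\ \Phi(x):=G(x)+\frac\lambda2\|x-\bar x\|^2,\qquad \bar x\in\mathcal X,\quad\lambda\ge\max\{\rho,0\}.$$

Algorithm 1 applies the accelerated scheme of Lan (2012) to the estimator (5). Each change of direction changes the function being minimized, while an outdated direction increases $m$. Refreshing the direction at the iterations $1,4,9,\dots$ balances the two errors.

---

**Algorithm 1** Accelerated Smoothed Implicit Gradient

1. **Input:** $x_0,\bar x,\lambda,D,T,B$. Use (3), and set $z_0=x_0$ and $\Lambda=4\lambda+32L_r+2000\,T^2\omega/D$.
2. **For** $t=1,\dots,T$:
   - Set $\alpha_t=2/(t+1)$ and $w_t=(1-\alpha_t)x_{t-1}+\alpha_tz_{t-1}$. Compute $\widehat y(w_t,0)$.
   - If $t$ is a perfect square, average $B$ fresh samples of $\nabla_y\widetilde f(w_t,\widehat y(w_t,0);\xi)$. Let $c_t$ be the projection of this average onto the ball of radius $\overline L_f$. Otherwise set $c_t=c_{t-1}$.
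   - With new samples, compute $g_t=\widehat g(w_t,c_t)+\lambda(w_t-\bar x)$.
   - Set $z_t=\mathrm{proj}_{\mathcal X}(z_{t-1}-tg_t/\Lambda)$ and $x_t=(1-\alpha_t)x_{t-1}+\alpha_tz_t$.
3. **Output:** $x_T$.

---

**Proposition 2** (Appendix C.2.1). *Let Assumptions 1–3 hold, let $x^*$ minimize $\Phi$, and let the possibly random point $x_0\in\mathcal X$ satisfy $\mathbb E\|x_0-x^*\|^2\le D^2$. Algorithm 1 uses at most $4T$ LL solves and $2BT$ samples, and*

$$\mathbb E\,\Phi(x_T)-\Phi(x^*)\le\frac{(8\lambda+64L_r)D^2}{T^2}+4000\,\frac{L_0D+L_1D^2}{T}+4000\,\frac{\sigma D}{\sqrt{BT}}.\tag{6}$$

To run Algorithm 1 *with target* $\varepsilon$, take the least $T$ for which the first two terms of (6) sum to at most $\varepsilon/2$. Then take the least $B$ for which the third is at most $\varepsilon/2$. This gives

$$T=O\Big(1+D\sqrt{\frac{\lambda+L_r}{\varepsilon}}+\frac{L_0D+L_1D^2}{\varepsilon}\Big),\qquad BT=O\Big(T+\frac{\sigma^2D^2}{\varepsilon^2}\Big).\tag{7}$$

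If $\Phi$ is $\mu$-strongly convex, we restart.

---

**Algorithm 2** Restarted Accelerated Smoothed Implicit Gradient

1. **Input:** $\bar x,\lambda,\mu,\varepsilon$. Set $x^{(0)}=\bar x$.
2. **For** $j=0,1,\dots$:
   - Set $D_j=2^{2-j}L_0/\mu$. Run Algorithm 1 from $x^{(j)}$ with $D=D_j$ and target $\mu D_j^2/8$, obtaining $x^{(j+1)}$.
   - If $\mu D_j^2/8\le\varepsilon$, **output** $x^{(j+1)}$ and stop.

---

### 3.2 CONVERGENCE ANALYSIS

In (7) and in Theorems 1–3, $O(\cdot)$ hides only universal constants. Let $G^*=\inf_{\mathcal X}G$.

**Weakly Convex Objective.** Let $H$ equal $G$ on $\mathcal X$ and $+\infty$ elsewhere. For $\hat\rho>\rho$, its Moreau envelope is

$$H_{1/\hat\rho}(x)=\min_{z\in\mathcal X}\Big\{G(z)+\frac{\hat\rho}2\|z-x\|^2\Big\}.$$

If $\hat x$ is the minimizer, then (Davis & Drusvyatskiy, 2019)

$$\nabla H_{1/\hat\rho}(x)=\hat\rho(x-\hat x)\in\partial H(\hat x).\tag{8}$$

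Choose $\bar x_0\in\mathcal X$ and a positive $\Delta\ge H_{1/\hat\rho}(\bar x_0)-G^*$. Obtain $\bar x_{i+1}$ by running Algorithm 2 with

$$\bar x=\bar x_i,\qquad\lambda=\hat\rho,\qquad\mu=\hat\rho/3,\qquad\varepsilon=\epsilon^2/(12\hat\rho).$$

**Theorem 1** (Appendix C.2.2). *Let Assumptions 1–3 hold with $\rho>0$. Let $\hat\rho\ge3\rho/2$, $0<\epsilon\le L_0$ and $I=\lceil12\hat\rho\Delta/\epsilon^2\rceil$. Then*

$$\frac1I\sum_{i=1}^I\mathbb E\|\nabla H_{1/\hat\rho}(\bar x_i)\|^2\le\epsilon^2 .$$

*The number of LL solves is*

$$N_{\rm LL}=O\bigg(\Big(1+\frac{\hat\rho\Delta}{\epsilon^2}\Big)\Big[\frac{L_0}\epsilon+\Big(\frac{L_1}{\hat\rho}+\sqrt{\frac{L_r}{\hat\rho}}\Big)\log\frac{2L_0}\epsilon\Big]\bigg),$$

*and the number of samples is $O(N_{\rm LL}+I\sigma^2/\epsilon^2)$.*

The leading term is $\hat\rho\Delta L_0\epsilon^{-3}$. It does not depend on the noise, the radius $r$, the dimensions or the matrix $A$.

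**Strongly Convex and Convex Objective.**

**Theorem 2** (Appendix C.2.2). *Let Assumptions 1–3 hold with $\rho=-\mu_F<0$, and let $0<\epsilon\le L_0^2/\mu_F$. Algorithm 2 with $\lambda=0$, $\mu=\mu_F$ and $\varepsilon=\epsilon$ returns $x$ with $\mathbb E\,G(x)-G^*\le\epsilon$. It uses*

$$N_{\rm LL}=O\bigg(\frac{L_0}{\sqrt{\mu_F\epsilon}}+\Big(\frac{L_1}{\mu_F}+\sqrt{\frac{L_r}{\mu_F}}\Big)\log\frac{2L_0^2}{\mu_F\epsilon}\bigg)$$

*LL solves and $O(N_{\rm LL}+\sigma^2/(\mu_F\epsilon))$ samples.*

**Theorem 3** (Appendix C.2.2). *Let Assumptions 1–3 hold with $\rho=0$, and let $x_0\in\mathcal X$ be within distance $D$ of a minimizer. Algorithm 1 with $\lambda=0$ and target $\epsilon$ returns $x$ with $\mathbb E\,G(x)-G^*\le\epsilon$. It uses*

$$N_{\rm LL}=O\Big(1+\frac{L_0D+L_1D^2}{\epsilon}+D\sqrt{\frac{L_r}\epsilon}\Big)$$

*LL solves and $O(N_{\rm LL}+\sigma^2D^2/\epsilon^2)$ samples.*

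**Remark 1.** The radius $r$ need not be known. Running the algorithms with $r=\sqrt\epsilon$ is valid for all small $\epsilon$, and the terms containing $L_r$ remain of lower order. Up to a logarithm, the rates even survive with $r$ of order $\epsilon^2$ in Theorem 1 and of order $\epsilon$ in Theorems 2 and 3.

## 4 LOWER BOUNDS

A *query* at $(x,y)\in\mathcal X\times\mathbb R^{d_\ell}$ returns the exact values and gradients of $f$ and $h$. An algorithm knows $\mathcal X$ and $\mathcal Y$, and may use randomness and unlimited computation. It outputs a point of $\mathcal X$.

**Theorem 4** (Appendix C.3). *There are universal constants $c_0,C_0,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, and consider a randomized algorithm that makes at most $T$ queries. In each case below, there is an instance satisfying Assumptions 1 and 3 on which its output $x$ obeys the stated bound.*

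*(a) If $T\le c_0\epsilon^{-3}$: $\rho=C_0$, $G(0)-G^*\le2$, and $\mathbb E\|\nabla H_{1/\hat\rho}(x)\|>\epsilon$ for every $\hat\rho\ge3\rho/2$.*

*(b) If $T\le c_0\epsilon^{-1/2}$: $\rho=-1$, and $\mathbb E\,G(x)-G^*>\epsilon$.*

*(c) If $T\le c_0\epsilon^{-1}$: $\rho=0$, $\mathcal X$ is the unit ball, and $\mathbb E\,G(x)-G^*>\epsilon$.*

*In all cases $\mathcal X$ is a ball, $\mathcal Y$ is a box, $f$ is $C^\infty$, and $h=\frac12\|y\|^2-y^TMx$. The constants are $\mu_h=r=1$, $L_h=2$ and $\overline L_f,L_f\le C_0$. The dimensions depend on $\epsilon$.*

On these instances $y(x,q)=\mathrm{proj}_{\mathcal Y}(Mx-q)$, and one query reveals $Mx$. An exact LL solve or a Hessian-vector product of $h$ thus costs $O(1)$ queries. It follows that, without noise, Theorems 1–3 are optimal in $\epsilon$ up to constant factors for the total number of LL solves and gradient evaluations. The noise terms have the orders that are optimal already for single-level problems (Nemirovski & Yudin, 1983; Arjevani et al., 2023).

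## A RELATED LITERATURE

The closest work is Khanduri et al. (2023), from which we take the problem, the linear perturbation and the three convexity regimes. Cui et al. (2023) study convex implicit objectives with zeroth-order smoothing. Their accelerated variant takes $O(1/\epsilon)$ outer steps but more than $\epsilon^{-2}$ LL solves. Ghadimi & Wang (2018) and Ji & Liang (2023) accelerate unconstrained bilevel problems, whose implicit objective is smooth.

Without convexity, Kornowski et al. (2024) find $(\delta,\epsilon)$-Goldstein stationary points in $\widetilde O(d_u\delta^{-1}\epsilon^{-3})$ calls. Under further assumptions, Khanduri et al. (2025) obtain $\widetilde O(\delta^{-1}\epsilon^{-4})$ and Zhao et al. (2026) obtain $\widetilde O(\delta^{-1}\epsilon^{-3})$. Here $\delta$ denotes the Goldstein radius.

Such a guarantee certifies the Moreau criterion only if $\delta=O(\epsilon^2)$. Indeed, for the convex function $\max\{|x_1|+ax_2,\ 2a^2-ax_2\}$, the origin is $(3a^2,0)$-Goldstein stationary, while its proximal point is $(0,a)$. Barrier and penalty methods give rates for surrogate objectives or KKT conditions (Hong & Grigas, 2026; Shen et al., 2026).

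Perturbing an optimization problem along the loss gradient is an established way to differentiate it (Domke, 2010; Vlastelica et al., 2020). Paulus et al. (2024) interpret the finite difference as the gradient of an envelope, and Kwon et al. (2023) use the related value-function penalty. The right side of (2) comes from this line of work. We add its use as a convex average, the estimator (5), and the analysis with a moving direction.

Smoothing followed by acceleration is due to Nesterov (2005). Drusvyatskiy & Paquette (2019) used it to obtain $\widetilde O(\epsilon^{-3})$ for explicit convex-composite functions. No such representation of $G$ is given here. Our outer loops follow Ghadimi & Lan (2013) and Davis & Grimmer (2019).

The lower bound uses the chain of Carmon et al. (2020). Slowing that chain with a path operator appears in Sun & Hong (2019). Wu et al. (2026) and Zhang et al. (2026) give chain constructions for Moreau stationarity in nonconvex-concave minimax problems. Conditioning on the revealed part of a random rotation is a standard device for matrix-vector lower bounds; see Chewi et al. (2023).

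## B SOLUTION METHODS FOR THE LL PROBLEM

Projected gradient descent on $h(x,\cdot)+\langle q,\cdot\rangle$ with step $1/L_h$ multiplies the squared distance to $y(x,q)$ by at most $1-1/\kappa$ per step. One LL solve therefore takes $O(\kappa\log(2+\mathrm{diam}(\mathcal Y)/\delta))$ gradients and projections.

By (3), $1/\delta$ is polynomial in $d_\ell$, $1/\epsilon$ and the problem constants. The LL gradient counts in Theorems 1–3 are thus $\widetilde O(\epsilon^{-3})$, $\widetilde O(\epsilon^{-1/2})$ and $\widetilde O(\epsilon^{-1})$. The dimension enters only through the logarithm.

## C PROOFS

### C.1 PROOFS OF SECTION 2

#### C.1.1 PROOFS OF LEMMA 1 AND PROPOSITION 1

*Proof of Lemma 1.* Let $y=y(x,q)$ and $y'=y(x',q')$. Adding their variational inequalities and using strong convexity gives

$$\mu_h\|y-y'\|^2\le\langle\nabla_yh(x',y')-\nabla_yh(x,y')+q'-q,\ y-y'\rangle .$$

This proves (a). Part (b) follows from (a) and the Lipschitz continuity of $\nabla h$. By Danskin's theorem, the derivatives of $V$ in $x$ and $q$ are $P$ and $y$. Integrating (b) along the segment from $x$ to $x'$ gives (c). ☐

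*Proof of Proposition 1.* The value $F_q(x)$ is continuous in $q$, and pointwise limits preserve convexity. Hence $\mathcal G$ is closed. A closed set of probability one contains the support, which proves (a).

In (b), $\mathcal G$ is defined by a first-order formula in semialgebraic data, so it is semialgebraic by the Tarski–Seidenberg theorem. The set $\mathcal G\setminus\operatorname{int}\mathcal G$ is semialgebraic with empty interior, and hence has Lebesgue measure zero. ☐

#### C.1.2 PROOF OF LEMMA 2

Let $\zeta$ be uniform on the unit sphere of $\mathbb R^{d_\ell}$. For a Lipschitz function $\phi$, the average $\mathbb E\,\phi(q+u)$ is $C^1$. The divergence theorem gives

$$\nabla_q\mathbb E\,\phi(q+u)=\mathbb E\,\nabla\phi(q+u)=\frac{d_\ell}\nu\,\mathbb E[\phi(q+\nu\zeta)\zeta].\tag{9}$$

Define $J(x,q)=\frac{d_\ell}\nu\mathbb E[\zeta\,P(x,q+\nu\zeta)^T]$. Taking $\phi=V(x,\cdot)$ in (9) gives $\overline y(x,q)=\frac{d_\ell}\nu\mathbb E[V(x,q+\nu\zeta)\zeta]$. Lemma 1(c) now yields (a).

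Next take $\phi=\langle P(x,\cdot),v\rangle$ for a unit vector $v$. Then

$$J(x,q)v=\nabla_q\langle\overline P(x,q),v\rangle=\mathbb E\,\nabla\phi(q+u).$$

This proves (b). It also gives $\|J\|\le\kappa$, since $\|\nabla\phi\|\le\kappa$ almost everywhere.

Two balls of radius $\nu$ whose centers are at distance $t\le2\nu$ contain a common ball of radius $\nu-t/2$. Each has a volume fraction of at most $d_\ell t/(2\nu)$ outside it. The two averages of $\nabla\phi$ therefore differ by at most $\kappa d_\ell t/\nu$. For $t>2\nu$ the same bound follows from $\|J\|\le\kappa$. ☐

#### C.1.3 PROOF OF LEMMA 3

Let $\|q\|\le2r_0$. Then

$$\|y(w,q)-\widehat y(w,0)\|\le2r_0/\mu_h+\delta\le3\kappa D/T,$$

and the increment $(v,\,y(x,q)-y(w,q))$ has norm at most $2\kappa\|v\|$. Expand $f$ at $(w,y(w,q))$ and replace its gradient there by $a$. The total error is at most $6L_1D\|v\|/T+2L_1\|v\|^2$. Averaging over $q=Q_c$ gives

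$$\big|\overline F_c(x)-\overline F_c(w)-\langle\gamma,v\rangle-\langle a_y,\varrho(v)\rangle\big|\le6\beta\|v\|+2L_1\|v\|^2,\tag{10}$$

where $\varrho(v)=\mathbb E[y(w+v,Q_c)-y(w,Q_c)]-\overline Jv$.

*Lower bound.* By Lemma 2(a), $\varrho(\theta v)=O(\theta^2)$ as $\theta\downarrow0$. By Assumption 3, $\overline F_c+\frac\lambda2\|\cdot-w\|^2$ is convex. Applying (10) at $w+\theta v$, we get

$$\overline F_c(x)+\frac\lambda2\|v\|^2-\overline F_c(w)\ge\lim_{\theta\downarrow0}\frac{\overline F_c(w+\theta v)-\overline F_c(w)}\theta\ge\langle\gamma,v\rangle-6\beta\|v\|.$$

*Upper bound.* Since $\|\varrho(v)\|\le2\kappa\|v\|$, we have $\langle a_y-c,\varrho(v)\rangle\le2m\|v\|$. The identity $\nabla_qV=y$ and Lemma 2(b) give

$$\tau\,\mathbb E\langle c,y(x,Q_c)\rangle=\mathbb E[V(x,\tau c+u)-V(x,u)],$$

$$\tau\overline J^Tc=\mathbb E[P(w,\tau c+u)-P(w,u)].\tag{11}$$

Thus $\tau\langle c,\varrho(v)\rangle$ is the expected difference of two remainders of the form in Lemma 1(c). Consequently,

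$$\langle c,\varrho(v)\rangle\le\frac{2\kappa L_h}{\tau}\|v\|^2=\frac{2L_0L_h}{r_0}\|v\|^2\le\Big(4L_r+\frac{2L_0T}D\Big)\|v\|^2.$$

Substitute both bounds into (10), and use $L_1+L_0T/D\le T^2\beta/D$. ☐

#### C.1.4 PROOF OF LEMMA 4

Every $\widehat P$ is within $L_h\delta$ of $P$, and $\|\overline P-P\|\le\kappa\nu$. By (11), the middle term of (5) differs from $\overline J^Tc$ by at most

$$(2\kappa\nu+2L_h\delta)/\tau\le3L_0/T\le3\beta .$$

Call the last term $k$. Replacing $\widehat P$ by $P$ changes it by at most $2L_h\delta\|e\|/\eta=\kappa\|e\|/T$. With Lemma 1(b), this gives $\|k\|\le2\kappa\|e\|$.

After that replacement, Lemma 2(b) shows that the mean of $k$ given $e$ is

$$\mathbb E_s\int_0^1J\big(w,\ s\tau c+s'\eta e/\|e\|\big)^Te\,ds' .$$

By Lemma 2(c), this is within $\kappa d_\ell\eta\|e\|/\nu=\kappa\|e\|/T$ of $\overline J^Te$.

We have $\mathbb Ee=a_y-c$, $\ \kappa(\mathbb E\|e\|^2)^{1/2}\le m+\sigma_B$ and $m\le2L_0$. Hence

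$$\|\mathbb E\,\widehat g-\gamma\|\le3\beta+2(m+\sigma_B)/T\le7\omega .$$

Finally, $\widehat g-\gamma$ is the sum of four vectors: $\widehat a_x-a_x$, the error of the middle term, $k$, and $-\overline J^T(a_y-c)$. Their root mean squares are at most $\sigma_B$, $3\beta$, $2(m+\sigma_B)$ and $m$. ☐

### C.2 PROOFS OF SECTION 3

#### C.2.1 PROOF OF PROPOSITION 2

Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$ and

$$R=\max\Big\{D,\ \max_{0\le t\le T}\|z_t-x^*\|_{L^2}\Big\}.$$

This is finite by Lemma 4 and induction. The points $x_t$ and $w_t$ are fixed convex combinations of the $z_i$, so they are also within $R$ of $x^*$ in $L^2$.

Let $a^t$ and $m_t$ be the quantities $a$ and $m$ at $(w_t,c_t)$. Let $\gamma_t$ be the corresponding $\gamma$ plus $\lambda(w_t-\bar x)$. Define

$$S_t=\overline F_{c_t}+\frac\lambda2\|\cdot-\bar x\|^2,\qquad E_t=S_t-S_t(x^*).$$

We will repeatedly use $L_1D\le T\omega$ and $\beta+\sigma_B\le\sqrt T\omega$.

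*Step 1: one iteration.* Put $\Gamma_t=t(t+1)/2$ and $d_t=\|z_t-z_{t-1}\|$. We have $x_t-w_t=\alpha_t(z_t-z_{t-1})$, $\Gamma_t\alpha_t=t$, $\Gamma_t\alpha_t^2\le2$ and $L+\lambda\le\Lambda/4$. The upper bound in Lemma 3 gives

$$\Gamma_tS_t(x_t)\le\Gamma_tS_t(w_t)+t\langle\gamma_t,z_t-z_{t-1}\rangle+t(6\beta+2m_t)d_t+\tfrac\Lambda4d_t^2 .$$

Apply the lower bound at $x_{t-1}$ with weight $\Gamma_{t-1}$, and at $x^*$ with weight $t$. Since $\Gamma_tw_t=\Gamma_{t-1}x_{t-1}+tz_{t-1}$, this gives

$$\Gamma_tS_t(w_t)\le\Gamma_{t-1}S_t(x_{t-1})+tS_t(x^*)+t\langle\gamma_t,z_{t-1}-x^*\rangle+6\beta t\big(\|z_{t-1}-x_{t-1}\|+\|w_t-x^*\|\big).$$

The projection step gives

$$t\langle g_t,z_t-x^*\rangle\le\tfrac\Lambda2\big(\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2-d_t^2\big).$$

Let $N_t=6\beta+2m_t+\|g_t-\gamma_t\|$. Combine the three inequalities and use $tN_td_t-\frac\Lambda4d_t^2\le t^2N_t^2/\Lambda$:

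$$\begin{aligned}\Gamma_tE_t(x_t)+\tfrac\Lambda2\|z_t-x^*\|^2\le{}&\Gamma_{t-1}E_t(x_{t-1})+\tfrac\Lambda2\|z_{t-1}-x^*\|^2+\frac{t^2N_t^2}\Lambda\\&+t\langle\gamma_t-g_t,z_{t-1}-x^*\rangle+6\beta t\big(\|z_{t-1}-x_{t-1}\|+\|w_t-x^*\|\big).\end{aligned}\tag{12}$$

The point $z_{t-1}$ is fixed before the randomness in $g_t$ is drawn. By Lemma 4, the second line has expectation at most $7t\omega R+18t\beta R\le25t\omega R$.

*Step 2: the direction tracks the gradient.* We have

$$w_{t+1}-w_t=\alpha_{t+1}(z_t-x_t)+\alpha_t(z_t-z_{t-1}),$$

so $\|w_{t+1}-w_t\|_{L^2}\le8R/t$. Let $j^2\le t\le\min\{(j+1)^2,T\}$. Summing at most $3j$ steps gives $\|w_t-w_{j^2}\|_{L^2}\le24R/j$. Since $2\delta\le\kappa D/T\le\kappa R/j$ and $j\ge\sqrt t/2$,

$$\kappa\|a^t-a^{j^2}\|_{L^2}\le\kappa L_f\big(2\kappa\|w_t-w_{j^2}\|_{L^2}+2\delta\big)\le\frac{49L_1R}j\le\frac{98L_1R}{\sqrt t}.$$

Projection is nonexpansive, so $\kappa\|c_{j^2}-a_y^{j^2}\|_{L^2}\le\sigma_B$. Therefore

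$$\|m_t\|_{L^2}\le\frac{98L_1R}{\sqrt t}+\sigma_B,\qquad \kappa\|c_t-c_{t-1}\|_{L^2}\le\frac{98L_1R}{\sqrt t}+2\sigma_B\quad(t\ge2).\tag{13}$$

Lemma 4 now gives

$$t\|N_t\|_{L^2}\le t\Big(9\beta+8\sigma_B+\frac{490L_1R}{\sqrt t}\Big)\le500\,T^{3/2}\omega R/D.$$

*Step 3: changes of direction.* To telescope (12), we replace $E_t(x_{t-1})$ by $E_{t-1}(x_{t-1})$. This costs nothing unless $t\ge4$ is a perfect square. In that case (4) and (13) bound the expected cost by

$$2\Gamma_{t-1}\frac{\kappa D}T\,\mathbb E\|c_t-c_{t-1}\|\le\frac DT\big(98L_1R\,t^{3/2}+2\sigma_Bt^2\big)\le100\,T^{3/2}\omega R .$$

There are at most $\sqrt T$ such indices. By (4), the final replacement of $E_t(x_t)$ by $\Phi(x_t)-\Phi(x^*)$ costs at most $4T^2\omega R$.

*Step 4: conclusion.* Sum (12). For every $t\le T$,

$$\begin{aligned}\Gamma_t\mathbb E[\Phi(x_t)-\Phi(x^*)]+\frac\Lambda2\|z_t-x^*\|_{L^2}^2&\le\frac\Lambda2D^2+129\,T^2\omega R+\frac{500^2T^4\omega^2R^2}{\Lambda D^2}\\&\le\frac\Lambda2D^2+\frac\Lambda4R^2 .\end{aligned}$$

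The last step uses $T^2\omega\le\Lambda D/2000$ and $D\le R$. The first term on the left is nonnegative, so $R^2\le D^2+R^2/2$, that is, $R^2\le2D^2$. Taking $t=T$ gives $\mathbb E\,\Phi(x_T)-\Phi(x^*)\le2\Lambda D^2/T^2$, which is (6). ☐

#### C.2.2 PROOFS OF THEOREMS 1–3

Theorem 3 is Proposition 2 combined with (7).

Now suppose that $\Phi$ is $\mu$-strongly convex, $\lambda\le3\mu$ and $\varepsilon\le L_0^2/\mu$. Then

$$\tfrac\mu2\|\bar x-x^*\|^2\le\Phi(\bar x)-\Phi(x^*)\le G(\bar x)-G(x^*)\le2L_0\|\bar x-x^*\|,$$

so $\|x^{(0)}-x^*\|\le D_0$. If $\mathbb E\|x^{(j)}-x^*\|^2\le D_j^2$, then stage $j$ reaches expected gap $\mu D_j^2/8$. Strong convexity then gives $\mathbb E\|x^{(j+1)}-x^*\|^2\le D_{j+1}^2$. By induction, Algorithm 2 returns a point with expected gap at most $\varepsilon$.

By (7) and $L_0/(\mu D_j)\ge1/4$, stage $j$ has

$$T_j=O\Big(\frac{L_0}{\mu D_j}+\frac{L_1}\mu+\sqrt{\frac{L_r}\mu}\Big)$$

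and uses $O(T_j+\sigma^2/(\mu D_j)^2)$ samples. The last stage has $D_j^2\ge2\varepsilon/\mu$. Summing the geometric terms, the number of LL solves is

$$O\bigg(\frac{L_0}{\sqrt{\mu\varepsilon}}+\Big(\frac{L_1}\mu+\sqrt{\frac{L_r}\mu}\Big)\log\frac{2L_0^2}{\mu\varepsilon}\bigg).\tag{14}$$

The number of samples is of the order of (14) plus $\sigma^2/(\mu\varepsilon)$. This proves Theorem 2.

In Theorem 1, each proximal objective is strongly convex with modulus $\hat\rho-\rho\ge\hat\rho/3$. By (8), this implies

$$G(x)-H_{1/\hat\rho}(x)\ge\frac{\hat\rho}6\|x-\hat x\|^2=\frac{\|\nabla H_{1/\hat\rho}(x)\|^2}{6\hat\rho}\qquad(x\in\mathcal X).$$

Algorithm 2 guarantees $\mathbb E[G(\bar x_{i+1})\mid\bar x_i]\le H_{1/\hat\rho}(\bar x_i)+\epsilon^2/(12\hat\rho)$. Hence

$$\mathbb E\|\nabla H_{1/\hat\rho}(\bar x_{i+1})\|^2\le6\hat\rho\,\mathbb E\big[H_{1/\hat\rho}(\bar x_i)-H_{1/\hat\rho}(\bar x_{i+1})\big]+\epsilon^2/2 .$$

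Since $H_{1/\hat\rho}\ge G^*$, the average over $i=0,\dots,I-1$ is at most $6\hat\rho\Delta/I+\epsilon^2/2\le\epsilon^2$. The cost is $I$ times that of Algorithm 2 with $\mu\varepsilon=\epsilon^2/36$. ☐

### C.3 PROOF OF THEOREM 4

Symbols introduced in this section are local to it. Spaces of matrices carry the Frobenius inner product.

#### C.3.1 THE INSTANCES

Let $n=3NK$, and split the coordinates of $z\in\mathbb R^n$ into $K$ consecutive blocks of length $3N$. Let $u_j(z)$ be $N^{-1/2}$ times the sum of the first $N$ coordinates of block $j$. Define $v_j(z)$ in the same way from the last $N$ coordinates. These $2K$ functionals are orthonormal.

Divide each block into $N+2$ *groups*: its first third, each of its $N$ middle coordinates, and its last third. Let $E_t$ be the coordinate subspace of the first $t$ groups, with $E_0=\{0\}$.

Put $(\mathsf Dz)_i=(z_i-z_{i+1})/2$ if $i$ and $i+1$ lie in the same block, and $(\mathsf Dz)_i=0$ otherwise. This operator has norm at most one. Both $\mathsf D$ and $\mathsf D^T$ map $E_t$ into $E_{t+1}$. By the spectrum of the path Laplacian, the least nonzero singular value of $\mathsf D$ is $\sin(\pi/(6N))\ge1/(3N)$.

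Take $d_u=nm$ and $d_\ell>nm$. Let

$$U:\mathbb R^{d_u}\to\mathbb R^{n\times m},\qquad U':\mathbb R^{d_\ell}\to\mathbb R^{n\times m}\times\mathbb R^{d_\ell-nm}$$

be independent, uniformly random linear isometries. Write $X=Ux$, and let $z=Xe_1$ be its first column. Define $Mx=(U')^{-1}(\mathsf DX,0)$. For $\mu_F\in\{0,1\}$, set

$$h=\tfrac12\|y\|^2-y^TMx,\qquad f=f_0(z)+d_\ell^{-1/2}\mathbf 1^Ty+\tfrac{\mu_F}2\|x\|^2 .$$

Let $\mathcal X$ be the ball of radius $R$ around the origin, and let $\mathcal Y=[0,R+1]^{d_\ell}$.

For $\|q\|\le1$ we have $y(x,q)=(Mx-q)_+$, which is convex in each coordinate. So Assumption 3 holds with $r=1$ and $\rho=\rho_0-\mu_F$ whenever $f_0$ is $\rho_0$-weakly convex. Moreover,

$$G(x)=f_0(z)+p(X)+\tfrac{\mu_F}2\|X\|^2,\qquad p(X):=d_\ell^{-1/2}\mathbf 1^T\big((U')^{-1}(\mathsf DX,0)\big)_+ .$$

The function $p$ is convex and positively homogeneous. It is invariant under translation by $\mathcal K=\{X:\mathsf DX=0\}$.

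For a fixed unit matrix $Z$, the vector $(U')^{-1}(Z,0)$ is uniform on the sphere. By the law of large numbers, $d_\ell^{-1/2}\mathbf 1^T((U')^{-1}(Z,0))_+$ tends in probability to $1/\sqrt{2\pi}>1/3$ as $d_\ell\to\infty$. This expression is 1-Lipschitz in $Z$, so a finite net makes the convergence uniform over unit $Z$. Given $n$ and $m$, we can therefore choose $d_\ell$ so that, with probability at least $0.9$,

$$p(X)\ge\frac{\|\mathsf DX\|}3\ge\frac{\mathrm{dist}(X,\mathcal K)}{9N}\qquad\text{for all }X.\tag{15}$$

#### C.3.2 EACH QUERY REVEALS ONE GROUP

**Lemma 5.** *Let $\varepsilon>0$. Suppose that $\nabla f_0(z)\in E_{t+1}$ whenever $\mathrm{dist}(z,E_t)\le\varepsilon$. If $m$ is large enough in terms of $n,T,R,\varepsilon$, then the output of any algorithm with $T$ queries satisfies $\mathrm{dist}(z,E_T)\le\varepsilon$ with probability at least $0.9$.*

*Proof.* Fix the algorithm's random seed, and regard its output as query $T+1$.

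We use the following invariance property. Suppose that $U$, $U'$ and their inverses are evaluated at adaptively chosen vectors. Given the answers, the two maps are independent and uniform among the isometries consistent with those answers. This holds because composing either map with a rotation that fixes its revealed subspace changes neither its law nor any answer.

We simulate the oracle while maintaining subspaces $W_t\subseteq\mathbb R^m$ and $Z_t\subseteq\mathbb R^{d_\ell-nm}$, both initially zero. Let $\mathcal S_t$ consist of the matrices whose rows in the first $t$ groups lie in $W_t+\mathbb Re_1$, and whose other rows lie in $W_t$. After $t$ queries, the simulator has revealed exactly $U^{-1}$ on $\mathcal S_t$ and $(U')^{-1}$ on $\mathcal S_t\times Z_t$.

On the next query $(x,y)$, it reveals $X=Ux$ and $(Y,y')=U'y$. Let $X^\perp$ and $Y^\perp$ be the projections of $X$ and $Y$ onto $\mathcal S_t^\perp$. The simulator forms $W_{t+1}$ by adding their $2n$ rows to $W_t$, and forms $Z_{t+1}$ by adding $y'$ to $Z_t$. It then reveals the inverse maps on $\mathcal S_{t+1}$ and $\mathcal S_{t+1}\times Z_{t+1}$.

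The rows of $X$ and $Y$ outside the first $t$ groups lie in $W_{t+1}$, and the remaining rows lie in $W_{t+1}+\mathbb Re_1$. Hence $X$, $Y$, $\mathsf DX$ and $\mathsf D^TY$ all belong to $\mathcal S_{t+1}$, and

$$\mathrm{dist}(z,E_t)\le R\,\|\mathrm{proj}_{W_{t+1}}e_1\|.$$

The simulation stops if the right side exceeds $\varepsilon$. Otherwise $\nabla f_0(z)e_1^T\in\mathcal S_{t+1}$ as well. The revealed data then determine the function values and the gradients

$$\nabla_xf=U^{-1}(\nabla f_0(z)e_1^T)+\mu_Fx,\qquad\nabla_xh=-U^{-1}(\mathsf D^TY),\qquad\nabla_yh=y-(U')^{-1}(\mathsf DX,0).$$

The gradient $\nabla_yf$ is a known constant. So the simulation is exact until it stops.

It remains to bound the probability of stopping. By invariance, each of $X^\perp$ and $Y^\perp$ is either zero, which is known in advance, or has the direction of an independent standard Gaussian in $\mathcal S_t^\perp$. Only row spaces matter, so we may treat the nonzero ones as Gaussian.

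Their rows in the first $t$ groups are orthogonal to $W_t$ and to $e_1$. Adding these rows gives a space $W^\circ$ onto which $e_1$ has the same projection as onto $W_t$. The other rows, projected onto $(W^\circ)^\perp$, span a uniformly random subspace of dimension at most $2n$. Thus each query increases $\|\mathrm{proj}_{W_t}e_1\|^2$ by at most $2n/(m-2n(T+1))$ in conditional expectation. By Markov's inequality, the simulation stops with probability at most

$$\frac{R^2}{\varepsilon^2}\cdot\frac{2n(T+1)}{m-2n(T+1)},$$

which is at most $0.1$ for large $m$. ☐

Choose $m$ by Lemma 5, and then choose $d_\ell$ for (15). By averaging, every randomized algorithm has a fixed pair $(U,U')$ satisfying (15) for which

$$\mathbb P\big(\mathrm{dist}(z,E_T)\le\varepsilon\big)\ge0.8.\tag{16}$$

#### C.3.3 STRONGLY CONVEX AND CONVEX OBJECTIVE

Take $K=R=1$ and $f_0=-\theta u_1$, where $\theta=1/(13N)$. The gradient of $f_0$ lies in $E_1$, so Lemma 5 applies with $\varepsilon=\theta/12$.

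The functional $u_1-v_1$ has norm $\sqrt2$ and vanishes on $\ker\mathsf D$. By (15), $p(X)\ge\theta|u_1-v_1|$, and hence $G\ge-\theta|v_1|$. If $T\le N$, then $v_1$ vanishes on $E_T$. By (16), the output has $G\ge-\theta^2/12$ with probability at least $0.8$.

On the other hand, the point $X=s(3N)^{-1/2}\mathbf 1e_1^T$ has $G=-\theta s/\sqrt3+\mu_Fs^2/2$.

- For $\mu_F=1$, the choice $s=\theta/\sqrt3$ gives $G^*\le-\theta^2/6$. The expected gap is at least $0.8\,\theta^2/12$.
- For $\mu_F=0$, the choice $s=1$ gives $G^*\le-\theta/\sqrt3$. The expected gap is at least $0.8\,\theta/2$.

Taking $N$ to be a small constant multiple of $\epsilon^{-1/2}$ or of $\epsilon^{-1}$ proves (b) and (c).

#### C.3.4 WEAKLY CONVEX OBJECTIVE

Fix nondecreasing $C^\infty$ functions $\psi,\varphi:\mathbb R\to[0,1]$. Require $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$. Require $\varphi'\ge\frac14$ on $[-1,1]$ and $\varphi'=0$ outside $[-2,2]$. Following Carmon et al. (2020), put

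$$\chi(v,u)=\psi(-v)\varphi(-u)-\psi(v)\varphi(u).$$

This function has the following properties:

- $|\chi|\le1$, and $\chi=0$ when $|v|\le\frac12$.
- Both partial derivatives are nonpositive.
- $\partial_u\chi\le-\frac14$ when $|v|\ge1$ and $|u|\le1$.
- $\nabla\chi$, $\nabla^2\chi$, $v\,\partial_v\chi$ and $u\,\partial_u\chi$ are bounded.

Take $N\ge2$, $K=N^2$, $\theta=1/N$ and $\mu_F=0$. With the convention $v_0=\theta$, define

$$f_0(z)=\theta^2\sum_{j=1}^K\chi(v_{j-1}/\theta,\ u_j/\theta).$$

Different summands depend on orthogonal functionals, and $\theta^2K=1$. Hence $|f_0|\le1$, and a universal constant $C\ge1$ bounds $\|\nabla f_0\|$, $\|\nabla^2f_0\|$ and $|\langle\nabla f_0(z),z\rangle|$. This gives $G(0)-G^*\le2$ and the stated constants with $C_0=C+1$.

If $\mathrm{dist}(z,E_t)\le\theta/4$, then every summand whose $v_{j-1}$ lies beyond group $t$ vanishes near $z$. The other summands involve only the first $t+1$ groups. So Lemma 5 applies with $\varepsilon=\theta/4$.

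Set $\epsilon'=\theta/100$ and $R=C/\epsilon'$. We claim that

$$\mathrm{dist}(0,\partial H(x))\le\epsilon'\quad\Longrightarrow\quad|u_K(z)|\ge\theta.\tag{17}$$

The hypothesis provides $\pi\in\partial p(X)$ and $s\ge0$, with $s=0$ unless $\|X\|=R$, such that

$$\|\nabla f_0(z)e_1^T+\pi+sX\|\le\epsilon' .$$

By homogeneity and invariance of $p$, we have $\langle\pi,X\rangle=p(X)\ge0$ and $\pi\perp\mathcal K$. Taking the inner product with $X$ gives $s\|X\|\le\epsilon'+C/R=2\epsilon'$. Thus

$$\|\nabla f_0(z)e_1^T+\pi\|\le3\epsilon'.\tag{18}$$

In each block, let $\alpha,\alpha'\le0$ be the derivatives of $f_0$ with respect to $u_j$ and $v_j$. The component of $\nabla f_0$ along the constant unit vector of that block has size $|\alpha+\alpha'|/\sqrt3\ge\sqrt{(\alpha^2+\alpha'^2)/3}$. Projecting (18) onto $\mathcal K$ therefore gives $\|\nabla f_0(z)\|\le3\sqrt3\,\epsilon'\le6\epsilon'$. By (18) again, $\|\pi\|\le9\epsilon'<\theta/9$. But (15) gives

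$$\|\pi\|\,\mathrm{dist}(X,\mathcal K)\ge\langle\pi,X\rangle=p(X)\ge\frac\theta9\,\mathrm{dist}(X,\mathcal K).$$

Hence $X\in\mathcal K$, so $u_j=v_j$ for every $j\ge1$.

If $|u_K|<\theta$, let $j$ be the first index with $|u_j|<\theta$. Then $|v_{j-1}|\ge\theta$, which forces $\|\nabla f_0(z)\|\ge\theta/4>6\epsilon'$. This contradiction proves (17).

Finally, let $T\le N^3$. Since $N^3\le(K-1)(N+2)$, the functional $u_K$ vanishes on $E_T$. By (16), the output $x$ has $|u_K|\le\theta/4$ with probability at least $0.8$.

Suppose that such an $x$ had $\|\nabla H_{1/\hat\rho}(x)\|\le\epsilon'$. By (8) and $\hat\rho\ge1$, its proximal point would lie within $\epsilon'$ of $x$ and satisfy the hypothesis of (17). That is impossible, because $\theta/4+\epsilon'<\theta$. Therefore

$$\mathbb E\|\nabla H_{1/\hat\rho}(x)\|\ge\frac{0.8}{100N}.$$

Taking $N$ to be a small constant multiple of $1/\epsilon$ proves (a). ☐

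## REFERENCES

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Chewi, de Dios Pont, Li, Lu, Narayanan (2023). Query lower bounds for log-concave sampling. *FOCS*.
- Cottle, Veinott (1972). Polyhedral sets having a least element. *Math. Program.*
- Cui, Shanbhag, Yousefian (2023). Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs. *Math. Program.*; arXiv:2104.08406.
- Davis, Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*
- Davis, Grimmer (2019). Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. *SIAM J. Optim.*
- Domke (2010). Implicit differentiation by perturbation. *NeurIPS*.
- Drusvyatskiy, Paquette (2019). Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*
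- Ghadimi, Lan (2013). Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM J. Optim.*
- Ghadimi, Wang (2018). Approximation methods for bilevel programming. arXiv:1802.02246.
- Hong, Grigas (2026). A barrier-metric first-order method for linearly constrained bilevel optimization. arXiv:2605.11476.
- Ji, Liang (2023). Lower bounds and accelerated algorithms for bilevel optimization. *JMLR*.
- Khanduri, Tsaknakis, Zhang, Liu, Liu, Zhang, Hong (2023). Linearly constrained bilevel optimization: A smoothed implicit gradient approach. *ICML*. Theorem numbers refer to the preliminary version.
- Khanduri, Tsaknakis, Zhang, Liu, Hong (2025). A doubly stochastically perturbed algorithm for linearly constrained bilevel optimization. arXiv:2504.04545.
- Kornowski, Padmanabhan, Wang, Zhang, Sra (2024). First-order methods for linearly constrained bilevel optimization. *NeurIPS*.
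- Kwon, Kwon, Wright, Nowak (2023). A fully first-order method for stochastic bilevel optimization. *ICML*.
- Lan (2012). An optimal method for stochastic composite optimization. *Math. Program.*
- Li, Pan (2026). Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov (2005). Smooth minimization of non-smooth functions. *Math. Program.*
- Paulus, Martius, Musil (2024). LPGD: A general framework for backpropagation through embedded optimization layers. *ICML*.
- Shen, He, Wang, Lin (2026). Penalty-based first-order methods for bilevel optimization with minimax and constrained lower-level problems. arXiv:2605.08006.
- Sun, Hong (2019). Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms. *IEEE Trans. Signal Process.*
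- Vlastelica, Paulus, Musil, Martius, Rolínek (2020). Differentiation of blackbox combinatorial solvers. *ICLR*.
- Wu, Gu, Yang (2026). Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.
- Zhang, Xu, So (2026). A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization. arXiv:2609.17973.
- Zhao, Mo, Ho, Amos, Wang (2026). A fully first-order layer for differentiable optimization. *ICML*; arXiv:2512.02494.
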